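# Odd Cycles Can Destabilize Consistent Opponent Shaping in Bilinear Zero-Sum Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent Learning with Opponent-Learning Awareness (COLA) asks each agent to differentiate through the update that its opponents really use. Willi et al. (2022) proved that the linear consistent update converges at every look-ahead rate in the two-player Hamiltonian game $L^1=-L^2=xy$. We determine how far this guarantee extends among pairwise zero-sum bilinear games with any number of players. First, we show that each such game has exactly one real-analytic consistent update at each look-ahead rate. Second, with learning rate equal to look-ahead rate, this update converges for all games on a graph and all rates *if and only if the graph is bipartite*. Third, the failure cannot be repaired by taking smaller steps. On every odd cycle, including the triangle, we construct a game in which, at all sufficiently large look-ahead rates, the update diverges from almost every initialization for *every* learning rate. At those look-ahead rates, the unique equilibrium is unstable under every continuously differentiable consistent update, although LOLA converges to it with a small learning rate. Finally, we show that the worst-case growth factor per step in pairwise zero-sum bilinear games with $d$ parameters, when the two rates are equal, is $\sqrt d/4+1/2+O(d^{-1/2})$.

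## 1 Introduction

Agents that learn side by side change one another's objectives, and gradient descent can then spiral away from equilibrium even in bilinear games. Opponent shaping addresses this by letting each agent account for its effect on the others' next update. In LOLA (Foerster et al., 2018), an agent predicts that its opponents will take a naive gradient step. This prediction is wrong in self-play. Willi et al. (2022) therefore defined *consistent* update functions, for which every prediction is correct, and proposed COLA to learn them.

A main argument for consistency is robustness to the look-ahead rate. The theoretical support for it is Proposition 4.7 of Willi et al. (2022): in the game $L^1=-L^2=xy$, the linear consistent update converges at every look-ahead rate. They leave general convergence properties, and games with more than two players, as future work.

The natural setting for a general guarantee is a network in which each pair of neighbors plays a bilinear zero-sum game. The gradient dynamics of such a network decompose into planar rotations, like that of the game $xy$, and stationary directions. Competitive Gradient Descent (CGD) converges in these networks at every rate. We show that COLA does not, and we identify the networks on which it does.

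**Contributions.** In Section 4.1, we prove that these games have a unique real-analytic consistent update, and that every $C^1$ consistent update has the same linearization at the origin (Proposition 4.1). Our counterexamples therefore do not come from a bad choice among solutions.

Second, in Section 4.2, we extend the positive result. For two players, we obtain the exact contraction factor in any dimension, and a version that allows non-quadratic private costs with bounded Hessians (Proposition 4.3). We then prove convergence on every bipartite network, and on every network of one-parameter players, whenever the learning rate is at most the look-ahead rate (Proposition 4.4).

Third, in Sections 5 and 6, we construct games in which COLA diverges for every learning rate once the look-ahead rate is large enough. One has six players and can be checked by hand (Proposition 6.1). Another exists on each odd cycle (Proposition 6.2). Hence bipartiteness is exactly the condition on the graph under which the guarantee survives (Corollary 6.3).

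Finally, we determine the largest spectral radius that a COLA step can have in these games, up to an additive error that vanishes with the dimension (Proposition 6.4). It is of order $\sqrt d$, and three players already attain this order.

## 2 Related work

Opponent shaping originates with LOLA (Foerster et al., 2018). LookAhead (Zhang & Lesser, 2010) predicts the opponents' step without differentiating through it. Stable Opponent Shaping (SOS) interpolates between the two and has local convergence guarantees for $n$ players at small rates (Letcher et al., 2019). None of these methods is consistent in general.

Closest to our work is Willi et al. (2022). Besides their convergence result, they show that consistent updates in the Tandem game are not unique and need not preserve stable fixed points. The failure we find is different: the analytic update is unique and preserves the equilibrium, but makes it unstable. Cooijmans et al. (2023) discuss consistent surrogate losses for any number of players, and observe in a two-player experiment that COLA overshoots as the rate grows. We know of no earlier convergence or divergence theorem for COLA with more than two players.

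Our games are Hamiltonian in the sense of Balduzzi et al. (2018) and are unconstrained versions of zero-sum polymatrix games (Cai et al., 2016). For other algorithms, two-player results tend to carry over to this setting. Kadan & Fu (2020) show this for gradient methods. Ma et al. (2021) extend CGD (Schäfer & Anandkumar, 2019) to $n$ players, with a step size condition that does not depend on the zero-sum interactions. Xue & Bailey (2026) give principles that transfer convergence of gradient-based methods from scalar games to zero-sum networks. Our results show that no such transfer holds for COLA.

We use two classical ideas: the inner product of Fischer (1918) on polynomials, and averaging over a fast rotation, as in perturbation theory (Kato, 1966).

## 3 Background

### 3.1 Differentiable games

Player $i\in\{1,\dots,n\}$ controls $\theta_i\in\mathbb R^{d_i}$ and minimizes $L^i(\theta)$, where $\theta\in\mathbb R^d$ and $d=\sum_i d_i$. The index $-i$ stands for all other players. Matrices are partitioned into blocks by player, and $\operatorname{bd}(A)$ is the block-diagonal part of $A$. Norms are Euclidean or operator norms unless stated otherwise, and $\rho$ is the spectral radius.

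**Definition 3.1 (Zero-sum networks).** A *bilinear zero-sum network* is a game with losses
$$L^i(\theta)=\sum_{j}\theta_i^\top B_{ij}\theta_j,\qquad B^\top=-B,\qquad \operatorname{bd}(B)=0 .$$
It is a game *on the graph* $\mathcal G$ if $B_{ij}=0$ whenever $i$ and $j$ are not adjacent in $\mathcal G$. It is *nondegenerate* if $B$ is invertible.

Each loss is linear in the player's own parameters, so the set of Nash equilibria is $\ker B$. We write $\sigma$ for the smallest singular value of $B$. Skew-symmetry gives
$$\|(I+\alpha B)v\|^2=\|v\|^2+\alpha^2\|Bv\|^2. \tag{1}$$

### 3.2 LOLA and COLA

We use Definition 4.2 of Willi et al. (2022), with $-i$ now denoting all opponents.

**Definition 3.2 (Consistency).** A differentiable update function $f=(f_1,\dots,f_n)$ is *consistent* on an open set $\Theta$ at look-ahead rate $\alpha>0$ if, for all $i$ and all $\theta\in\Theta$,
$$f_i(\theta)=-\alpha\nabla_i\Big(L^i\big(\theta_i,\ \theta_{-i}+f_{-i}(\theta)\big)\Big). \tag{2}$$

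The gradient passes through $f_{-i}$. Our losses are affine in $\theta_{-i}$, so the exact and Taylor versions of consistency coincide. With learning rate $\eta>0$, the iterates are
$$\theta^{t+1}=\theta^t+\tfrac{\eta}{\alpha}f(\theta^t).$$
The convergence result of Willi et al. (2022) concerns $\eta=\alpha$.

LOLA replaces $f_{-i}$ on the right of (2) by the naive update. In a bilinear zero-sum network, this gives the case $p=1$ of
$$f(\theta)=\big(-\alpha B+\alpha^2B^2+p\,\alpha^2\operatorname{bd}(B^2)\big)\theta .$$
LookAhead has $p=0$, and SOS chooses $p\in[0,1]$ at each step. Since $B^2=-B^\top B$, we have $\theta^\top f(\theta)\le-\alpha^2\sigma^2\|\theta\|^2$ for all these $p$. In a nondegenerate game, all three methods therefore converge at any given $\alpha$ once $\eta$ is small enough.

### 3.3 CGD

In our games, the $n$-player CGD step (Ma et al., 2021) is $\theta\mapsto(I+\alpha B)^{-1}\theta$. By (1), its norm is $(1+\alpha^2\sigma^2)^{-1/2}$. Thus CGD converges at every rate in every nondegenerate game.

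## 4 Method and theory

In this section, we first show that COLA is well defined in bilinear zero-sum networks. We then reduce it to one matrix equation per player and prove our convergence results.

### 4.1 Uniqueness of the consistent update

Substituting $f(\theta)=(M-I)\theta$ into (2) shows that this linear update is consistent exactly when
$$(I+\alpha B)M=I-\alpha\operatorname{bd}(BM)^\top. \tag{3}$$

**Proposition 4.1.** *For every bilinear zero-sum network and every $\alpha>0$, equation (3) has a unique solution $M_\alpha$. Let $f$ be consistent on a connected open neighborhood of the origin.*

*(a) If $f$ is real-analytic, then $f(\theta)=(M_\alpha-I)\theta$.*

*(b) If $f$ is $C^1$, then $f(0)=0$ and the Jacobian of $f$ at $0$ is $M_\alpha-I$.*

*(c) Suppose that $M_\alpha$ has an eigenvalue with real part greater than $1$, and let $\eta>0$ be arbitrary. Then the iterates of the linear consistent update diverge exponentially from every point outside a proper subspace. If $f$ is $C^1$, the origin is Lyapunov unstable for the iterates of $f$.*

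*Proof.* In Appendix A. $\square$

From now on, *COLA* means the update $(M_\alpha-I)\theta$. We call COLA *unstable at $\alpha$* when the hypothesis of (c) holds. To analyze $M_\alpha$, define
$$\Gamma_i=-\alpha(I+\alpha B_{-i,-i})^{-1}B_{-i,i},\qquad A_i=\alpha B_{i,-i}\Gamma_i .$$
The matrix $\Gamma_i$ describes how the opponents respond to player $i$, and $A_i$ describes how that response feeds back into $i$'s gradient.

**Lemma 4.2.** *We have $A_i+A_i^\top=2\Gamma_i^\top\Gamma_i$. The block $X_i=(M_\alpha)_{ii}$ is symmetric and is the unique solution of*
$$X_i+A_iX_i+X_iA_i^\top=I. \tag{4}$$
*A real unit eigenvector $e$ of $X_i$ has eigenvalue $(1+2\|\Gamma_ie\|^2)^{-1}\in(0,1]$. Moreover, $(M_\alpha)_{-i,i}=\Gamma_iX_i$ and*
$$M_\alpha=(I+\alpha B)^{-1}Z, \tag{5}$$
*where $Z$ is block diagonal, $Z_i=(I+A_i)X_i$, and $Z_i+Z_i^\top=I+X_i$.*

*Proof.* In Appendix B. $\square$

By (5), a COLA step consists of a correction $Z_i$ by each player, followed by a CGD step. The symmetric part of $Z_i$ has norm at most $1$. Any instability must therefore involve its skew part.

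### 4.2 Convergence for two players and bipartite networks

For two players, we can also allow private costs.

**Proposition 4.3.** *Let $L^1=\varphi_1(x)+x^\top Cy$ and $L^2=\varphi_2(y)-x^\top Cy$, where each $\varphi_i$ is twice continuously differentiable and $\|I-\alpha\nabla^2\varphi_i\|\le\kappa$ everywhere. Let $B$ be the matrix of the bilinear part, and put*
$$q=\frac{\sqrt{1+\alpha^2\sigma^2}}{1+2\alpha^2\sigma^2}.$$
*There is a continuously differentiable consistent update $f$ on $\mathbb R^d$ such that $\theta\mapsto\theta+f(\theta)$ is $\kappa q$-Lipschitz. If $\kappa q<1$ and $\eta\le\alpha$, its iterates converge to its unique zero. If $\varphi_1=\varphi_2=0$, then*
$$M_\alpha=(I-\alpha B)(I-2\alpha^2B^2)^{-1},\qquad\|M_\alpha\|=\rho(M_\alpha)=q.$$

*Proof.* In Appendix C. $\square$

The scalar case $C=1$, $\varphi_i=0$ is the convergence result of Willi et al. (2022). With nonzero private costs, we do not claim that the limit is a Nash equilibrium.

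Next, we consider many players. A bipartite network cannot be reduced to the two-player case by merging each side, since merging changes the operator $\operatorname{bd}$ in (3). Convergence holds nonetheless.

**Proposition 4.4.** *Consider a bilinear zero-sum network on a bipartite graph, or one on any graph with $d_i=1$ for all $i$. For all $0<\eta\le\alpha$, COLA converges to a Nash equilibrium from every initialization. Moreover, $\|M_\alpha\|\le(1+\alpha^2\sigma^2)^{-1/2}$.*

*Proof.* In Appendix D. In both cases every $A_i$ is symmetric, so $Z$ has no skew part. $\square$

## 5 Games

Our lower bounds use two families of bilinear zero-sum networks.

**Two-Team game.** There are $n=2k$ players, divided into two groups of $k$. Each controls a point $\theta_i\in\mathbb R^2$ and has loss
$$L^i(\theta)=\sum_{j\ne i}w_{ij}\det(\theta_i,\theta_j).$$
The weight $w_{ij}$ equals $w_{\rm in}$ within a group and $w_{\rm out}$ across groups. Each pair's interaction is zero-sum because the determinant is antisymmetric.

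**Odd-Cycle game.** There are $n=2r+1\ge3$ players, indexed modulo $n$. Each controls $\theta_i\in\mathbb R^{2m}$, where $m>n$. Let $\Pi=\mathbf 1\mathbf 1^\top/m\in\mathbb R^{m\times m}$, and let $\tau>1$ solve
$$\sum_{l=-r}^{r}\tau^l=\sqrt{nm}.$$
For $\varepsilon>0$, define
$$V=(1+\varepsilon)(I-\Pi)+\tau\Pi,\qquad D=\operatorname{diag}(1+\varepsilon,1+2\varepsilon,\dots,1+m\varepsilon),$$
and $E=(V^{r+1}-V^{-r})^{-1}$, which exists because $V\succ I$. The losses are
$$L^i(\theta)=\theta_i^\top C\theta_{i+1}-\theta_{i-1}^\top C\theta_i,\qquad C=\begin{pmatrix}0&ED\\ DEV&0\end{pmatrix}.$$

## 6 Results

We first show that COLA can diverge in these games. We then determine how large the divergence can be.

**Learning outcomes.** Our first counterexample has twelve parameters in total.

**Proposition 6.1.** *The Two-Team game with $k=3$, $w_{\rm in}=6$ and $w_{\rm out}=5$ is nondegenerate. With $a=3\alpha$, the matrix $M_\alpha$ has an eigenvalue $\lambda$ with*
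$$\operatorname{Re}\lambda=1+\frac{4a^2(31a^2-39)}{9+774a^2+1280a^4}.$$
*In particular, COLA is unstable at every $\alpha\ge2/5$.*

*Proof.* In Appendix E. $\square$

With more parameters per player, a single odd cycle is enough.

**Proposition 6.2.** *Let $n\ge3$ be odd and $m\ge16n$. For all sufficiently small $\varepsilon>0$, the Odd-Cycle game is nondegenerate, and there is an $\alpha_0$ such that for every $\alpha\ge\alpha_0$, the matrix $M_\alpha$ has an eigenvalue $\lambda$ with*
$$\operatorname{Re}\lambda>\tfrac14\sqrt{m/n}\ \ge 1 .$$
*In particular, COLA is unstable at every $\alpha\ge\alpha_0$. For three players, $d=6m$ and $\operatorname{Re}\lambda>\sqrt d/17$.*

*Proof.* In Appendix F. The idea is as follows. A player's opponents respond with strength of order $\sqrt m$ in two directions, and with bounded strength in the others. If $A_i$ were symmetric, (4) would make the player damp those two directions heavily. The odd cycle adds a fast rotation to $A_i$, which spreads this damping over all $2m$ coordinates. Each coordinate is then damped by only a constant factor, while the large response remains. $\square$

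Together with Section 4.2, this gives an exact classification.

**Corollary 6.3.** *For a finite graph $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ is bipartite.*
2. *For every bilinear zero-sum network on $\mathcal G$ and every $\alpha>0$, COLA with $\eta=\alpha$ converges from every initialization.*
3. *For every bilinear zero-sum network on $\mathcal G$ and every $\alpha>0$, there is some $\eta>0$ for which every COLA trajectory is bounded.*

*Proof.* Proposition 4.4 shows that 1 implies 2, and 2 implies 3. If $\mathcal G$ is not bipartite, place the game of Proposition 6.2 on an odd cycle and set all other blocks of $B$ to zero. The solution of (3) is the direct sum of the cycle's solution and an identity matrix. So 3 fails by Proposition 4.1(c). $\square$

The games in Propositions 6.1 and 6.2 are nondegenerate. By Section 3, CGD converges in them at every rate, and LOLA, LookAhead and SOS converge at every look-ahead rate if the learning rate is small. At the look-ahead rates in these propositions, no $C^1$ consistent update makes the equilibrium stable at any learning rate.

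The instability also survives regularization. Adding $\frac\mu2\|\theta_i\|^2$ to each $L^i$ replaces the term $I$ on the right of (3) by $(1-\alpha\mu)I$, so the solution becomes $(1-\alpha\mu)M_\alpha$. For a fixed unstable $\alpha$ and small $\mu>0$, this matrix still has an eigenvalue with real part above $1$. The regularized game is strongly monotone, so even naive gradient descent converges in it with a small learning rate.

A restriction to large $\alpha$ is necessary for a fixed nondegenerate game. Expanding (3) gives $M_\alpha=I-\alpha B+\alpha^2(B^2+\operatorname{bd}(B^2))+O(\alpha^3)$, and hence
$$M_\alpha^\top M_\alpha=I+\alpha^2\big(B^2+2\operatorname{bd}(B^2)\big)+O(\alpha^3)\prec I$$
for small $\alpha>0$. However, $M_\alpha$ depends only on $\alpha B$, so rescaling our games gives a counterexample at any prescribed look-ahead rate.

**Update functions.** Let $R(d)$ be the supremum of $\rho(M_\alpha)$ over all $\alpha>0$ and all bilinear zero-sum networks with $d$ parameters in total. This is the worst asymptotic growth factor per step when $\eta=\alpha$. The corresponding quantity for CGD is $1$.

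**Proposition 6.4.** *For every $d$, we have $R(d)\le\frac12+\frac14\sqrt{d+4}$. As $d\to\infty$,*
$$R(d)=\frac{\sqrt d}{4}+\frac12+O(d^{-1/2}).$$

*Proof.* In Appendix G. For the upper bound, Lemma 4.2 controls each column of $M_\alpha$ and forces unstable eigenvalues to come in conjugate pairs. The Two-Team game gives the matching lower bound. $\square$

## 7 Conclusion and Future Work

Among bilinear zero-sum networks, COLA's convergence at all look-ahead rates extends to every game on a graph exactly when the graph is bipartite. A single odd cycle supports games in which consistency destabilizes an equilibrium that LOLA reaches with small steps. The worst growth factor over all networks is $\sqrt d/4+1/2+o(1)$.

Our results concern exact solutions of the consistency equations, and we have not analyzed the training of neural networks to approximate them. For non-analytic $C^1$ solutions, we prove local instability only. It remains open how few parameters a three-player counterexample needs, and what the best constant in front of $\sqrt d$ is for a fixed number of players.

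## References

Balduzzi, D., Racanière, S., Martens, J., Foerster, J., Tuyls, K., and Graepel, T. The mechanics of n-player differentiable games. *ICML*, 2018.

Cai, Y., Candogan, O., Daskalakis, C., and Papadimitriou, C. Zero-sum polymatrix games: A generalization of minmax. *Mathematics of Operations Research*, 41(2), 2016.

Cooijmans, T., Aghajohari, M., and Courville, A. Meta-value learning: A general framework for learning with learning awareness. arXiv:2307.08863, 2023.

Fischer, E. Über die Differentiationsprozesse der Algebra. *Journal für die reine und angewandte Mathematik*, 148, 1918.

Foerster, J., Chen, R. Y., Al-Shedivat, M., Whiteson, S., Abbeel, P., and Mordatch, I. Learning with opponent-learning awareness. *AAMAS*, 2018.

Kadan, A. and Fu, H. Exponential convergence of gradient methods in concave network zero-sum games. arXiv:2007.05477, 2020.

Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1966.

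Letcher, A., Foerster, J., Balduzzi, D., Rocktäschel, T., and Whiteson, S. Stable opponent shaping in differentiable games. *ICLR*, 2019.

Ma, J., Letcher, A., Schäfer, F., Shi, Y., and Anandkumar, A. Polymatrix competitive gradient descent. arXiv:2111.08565, 2021.

Schäfer, F. and Anandkumar, A. Competitive gradient descent. *NeurIPS*, 2019.

Willi, T., Letcher, A., Treutlein, J., and Foerster, J. COLA: Consistent learning with opponent-learning awareness. *ICML*, 2022. arXiv:2203.04098.

Xue, G. and Bailey, J. P. From scalar games to unconstrained network zero-sum games: Transfer principles for gradient-based learning. arXiv:2610.42087, 2026.

Zhang, C. and Lesser, V. Multi-agent learning with policy prediction. *AAAI*, 2010.

## A Proof of Proposition 4.1

**The homogeneous equation.** The difference $\delta$ of two consistent updates satisfies
$$\delta_i=-\alpha\nabla_iw_i,\qquad\text{where } w_i(\theta)=\theta_i^\top(B\delta(\theta))_i. \tag{6}$$
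We show that every real-analytic solution of (6) on a connected neighborhood of $0$ vanishes.

Write $t_1,\dots,t_d$ for the scalar coordinates of $\theta$, $o(k)$ for the player who owns $t_k$, and $b_{kl}$ for the scalar entries of $B$. Eliminating $\delta$ gives
$$w_i+\alpha\sum_{k:\,o(k)=i}\ \sum_{l=1}^d b_{kl}\,t_k\,\partial_lw_{o(l)}=0. \tag{7}$$
The operators $t_k\partial_l$ preserve degree. So (7) also holds for the homogeneous Taylor components $u_1,\dots,u_n$ of $w_1,\dots,w_n$ of any fixed degree.

Equip real polynomials with the Fischer inner product, in which distinct monomials are orthogonal and $t_1^{a_1}\cdots t_d^{a_d}$ has squared norm $a_1!\cdots a_d!$. Checking on monomials gives $\langle u,t_kv\rangle=\langle\partial_ku,v\rangle$. Pair the $i$-th equation with $u_i$ and sum over $i$:
$$\sum_i\langle u_i,u_i\rangle+\alpha\sum_{k,l}b_{kl}\,\langle\partial_ku_{o(k)},\partial_lu_{o(l)}\rangle=0 .$$
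The second sum is zero, because $b_{kl}$ is antisymmetric in $(k,l)$ and the inner product is symmetric. Hence all $u_i$ vanish. Since the degree was arbitrary, analyticity gives $w_i=0$, and so $\delta=0$.

**Existence and part (a).** If $M+\alpha BM+\alpha\operatorname{bd}(BM)^\top=0$, then $\delta(\theta)=M\theta$ solves (6), so $M=0$. Thus (3) is a nonsingular square linear system and has a unique solution $M_\alpha$. Taking $\delta(\theta)=f(\theta)-(M_\alpha-I)\theta$ proves (a).

**Part (b).** Let $F(\theta)$ be the Jacobian of $f$. Equation (2) reads
$$f(\theta)=-\alpha B(\theta+f(\theta))-\alpha\operatorname{bd}(BF(\theta))^\top\theta .$$
At $\theta=0$, it gives $(I+\alpha B)f(0)=0$, so $f(0)=0$ by (1). Since $F$ is continuous, comparing first-order terms gives
$$F(0)=-\alpha B(I+F(0))-\alpha\operatorname{bd}(BF(0))^\top.$$
As $\operatorname{bd}(B)=0$, the matrix $I+F(0)$ solves (3) and equals $M_\alpha$.

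**Part (c).** The matrix $K=I+\frac\eta\alpha(M_\alpha-I)$ has an eigenvalue $\mu$ with $|\mu|\ge\operatorname{Re}\mu>1$. If $w$ is a corresponding left eigenvector, the linear iterates satisfy $w^\top\theta^t=\mu^tw^\top\theta^0$. They diverge exponentially unless $w^\top\theta^0=0$.

For $C^1$ updates, we recall the standard argument for instability by linearization. By (b), the step is $K\theta+o(\|\theta\|)$. Decompose $\theta=v_++v_-$ along the invariant subspaces of $K$ for eigenvalues of modulus greater than $1$ and at most $1$. There are norms on these subspaces, and numbers $a>b>1$, with $|Kv_+|\ge a|v_+|$ and $|Kv_-|\le b|v_-|$.

Put $|\theta|=\max(|v_+|,|v_-|)$ and $\epsilon=(a-b)/2$. On a small ball, the remainder has norm at most $\epsilon|\theta|$. A step from a point of this ball with $|v_-|\le|v_+|$ preserves that inequality and multiplies $|v_+|$ by at least $a-\epsilon>1$. Every such nonzero point therefore leaves the ball. $\square$

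## B Proof of Lemma 4.2

By skew-symmetry and the definition of $\Gamma_i$,
$$\alpha B_{i,-i}=(-\alpha B_{-i,i})^\top=\Gamma_i^\top(I-\alpha B_{-i,-i}).$$
Thus $A_i=\Gamma_i^\top(I-\alpha B_{-i,-i})\Gamma_i$, whose symmetric part is $\Gamma_i^\top\Gamma_i$.

Let $Z$ be the right side of (3) at $M=M_\alpha$. It is block diagonal, and (5) holds. In block column $i$ of (3), the rows $-i$ give
$$\alpha B_{-i,i}X_i+(I+\alpha B_{-i,-i})M_{-i,i}=0.$$
So $M_{-i,i}=\Gamma_iX_i$ and $\alpha(BM)_{ii}=A_iX_i$. Row $i$ now gives
$$Z_i=X_i+A_iX_i=I-(A_iX_i)^\top .$$
Hence $X_i=I-A_iX_i-(A_iX_i)^\top$ is symmetric, (4) holds, and $Z_i+Z_i^\top=I+X_i$.

For any matrix $Y$, the Frobenius inner product of $Y$ with $Y+A_iY+YA_i^\top$ is at least $\|Y\|_F^2$, since $A_i+A_i^\top\succeq0$. So (4) has only one solution. Finally, if $X_ie=xe$ with $\|e\|=1$, multiplying (4) by $e^\top$ and $e$ gives $x(1+2\|\Gamma_ie\|^2)=1$. $\square$

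## C Proof of Proposition 4.3

**Construction.** Write $\theta_1=x$ and $\theta_2=y$. Put
$$B=\begin{pmatrix}0&C\\-C^\top&0\end{pmatrix},\qquad G=-\alpha^2B^2=\operatorname{diag}(G_1,G_2),$$
so that $G_1=\alpha^2CC^\top$ and $G_2=\alpha^2C^\top C$. Define
$$H_i(\theta_i)=\tfrac12\|\theta_i\|^2-\alpha\varphi_i(\theta_i),\qquad h_i(\theta_i)=\int_0^\infty e^{-t}H_i(e^{-tG_i}\theta_i)\,dt .$$
Since $\|e^{-tG_i}\|\le1$, we may differentiate twice under the integral, and $h_i$ is twice continuously differentiable. Integration by parts gives
$$\theta_i^\top G_i\nabla h_i=-\int_0^\infty e^{-t}\frac{d}{dt}H_i(e^{-tG_i}\theta_i)\,dt=H_i-h_i. \tag{8}$$
Let $T=(I-\alpha B)\nabla(h_1+h_2)$, that is,
$$T_1=\nabla h_1(x)-\alpha C\nabla h_2(y),\qquad T_2=\nabla h_2(y)+\alpha C^\top\nabla h_1(x).$$
By (8),
$$\tfrac12\|x\|^2-\alpha L^1(x,T_2)=h_1(x)-\alpha x^\top C\nabla h_2(y),$$
$$\tfrac12\|y\|^2-\alpha L^2(T_1,y)=h_2(y)+\alpha y^\top C^\top\nabla h_1(x).$$
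The $x$-gradient of the first line is $T_1$, and the $y$-gradient of the second is $T_2$. So $f(\theta)=T(\theta)-\theta$ satisfies (2).

**Contraction.** With $H=H_1+H_2$, we have $\|\nabla^2H\|\le\kappa$. The Jacobian of $T$ is
$$T'(\theta)=(I-\alpha B)\int_0^\infty e^{-t}\,e^{-tG}\,\nabla^2H(e^{-tG}\theta)\,e^{-tG}\,dt .$$
Note that $B$ commutes with $G$, that $(I-\alpha B)(I+\alpha B)=I+G$, and that $\int_0^\infty e^{-t}e^{-2tG}dt=(I+2G)^{-1}$. For unit vectors $u$ and $v$, the Cauchy–Schwarz inequality gives
$$|u^\top T'v|\le\kappa\,\big(u^\top(I+G)(I+2G)^{-1}u\big)^{1/2}\big(v^\top(I+2G)^{-1}v\big)^{1/2}\le\kappa q .$$
The last step uses $G\succeq\alpha^2\sigma^2I$ and the fact that $(1+g)/(1+2g)$ and $1/(1+2g)$ decrease in $g\ge0$. If $\kappa q<1$ and $\eta\le\alpha$, the learning step $(1-\frac\eta\alpha)\theta+\frac\eta\alpha T(\theta)$ is a contraction.

If $\varphi_i=0$, then $T(\theta)=(I-\alpha B)(I+2G)^{-1}\theta$. This matrix equals $M_\alpha$ by Proposition 4.1. It is normal, and its eigenvalues have moduli $\sqrt{1+g}/(1+2g)$, where $g$ ranges over the eigenvalues of $G$. The largest is $q$. $\square$

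## D Proof of Proposition 4.4

We first show that
$$A_i=\alpha^2B_{i,-i}(I+\alpha B_{-i,-i})^{-1}B_{i,-i}^\top$$
is symmetric. This is immediate if $d_i=1$. In the bipartite case, let $\Sigma$ act on the opponents' parameters as $+I$ on the side opposite to $i$ and as $-I$ on the side of $i$. Then $B_{i,-i}\Sigma=B_{i,-i}$ and $\Sigma B_{-i,-i}\Sigma=-B_{-i,-i}=B_{-i,-i}^\top$. Therefore
$$A_i^\top=\alpha^2B_{i,-i}\Sigma(I+\alpha B_{-i,-i})^{-1}\Sigma B_{i,-i}^\top=A_i.$$

By Lemma 4.2, $A_i\succeq0$ and $X_i=(I+2A_i)^{-1}$. So $Z_i=(I+A_i)(I+2A_i)^{-1}$ is symmetric with spectrum in $(1/2,1]$. The norm bound follows from (1) and (5).

Now suppose that $\|M_\alpha v\|=\|v\|$. Both factors in (5) have norm at most $1$, so $\|Zv\|=\|v\|$, which forces $Zv=v$. Applying (1) to $M_\alpha v$ then gives $BM_\alpha v=0$. Hence $M_\alpha v=v$ and $Bv=0$.

Let $\mathcal F\subseteq\ker B$ be the space of fixed vectors of $M_\alpha$. A matrix of norm at most $1$ has the same fixed vectors as its transpose, so $\mathcal F^\perp$ is invariant. By the previous paragraph, the restriction of $M_\alpha$ to $\mathcal F^\perp$ has norm less than $1$. The same holds for $(1-\frac\eta\alpha)I+\frac\eta\alpha M_\alpha$. The iterates therefore converge to the orthogonal projection of $\theta^0$ onto $\mathcal F$, which is a Nash equilibrium. $\square$

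## E Proof of Proposition 6.1

**COLA in the Two-Team game.** Identify $\mathbb R^2$ with $\mathbb C$. The block $B_{ij}$ becomes multiplication by $-\mathrm iw_{ij}$, where $w_{ii}=0$. Transposing a block that represents a complex number corresponds to conjugating that number.

The matrix $(-w_{ij})$ has eigenvalues $g_1,\dots,g_n$ given by
$$w_{\rm in}\ \ (n-2\text{ times}),\qquad kw_{\rm out}-(k-1)w_{\rm in},\qquad -kw_{\rm out}-(k-1)w_{\rm in}. \tag{9}$$
They belong, respectively, to the vectors summing to zero on each group, the vector with opposite signs on the two groups, and the constant vector.

The symmetries of the game act transitively on the players. So all diagonal entries of the complex matrix $(I+\alpha B)^{-1}$ equal its normalized trace,
$$c=\frac1n\sum_{l=1}^n\frac1{1+\mathrm i\alpha g_l}.$$
Each number $1/(1+\mathrm i\alpha g_l)$ is at distance less than $1$ from $1$. Hence $2\operatorname{Re}c-|c|^2=1-|1-c|^2>0$, and we may define
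$$z=\frac{\bar c}{2\operatorname{Re}c-|c|^2}. \tag{10}$$
For $M=z(I+\alpha B)^{-1}$, the left side of (3) is $zI$. The diagonal entries of $\alpha BM=zI-M$ are $z(1-c)$. So (3) reduces to $z+\bar z-\overline{zc}=1$, which (10) satisfies. By uniqueness, $M_\alpha=z(I+\alpha B)^{-1}$. As a real matrix, it has the eigenvalues
$$\frac{z}{1+\mathrm i\alpha g_l},\qquad l=1,\dots,n, \tag{11}$$
and their conjugates.

**Six players.** Here (9) gives $6,6,6,6,3,-27$, so $B$ is invertible. With $a=3\alpha$,
$$c=\frac16\left(\frac4{1+2\mathrm ia}+\frac1{1+\mathrm ia}+\frac1{1-9\mathrm ia}\right)=\frac PQ,$$
where
$$P=3+26a^2-18\mathrm ia,$$
$$Q=3(1+2\mathrm ia)(1+\mathrm ia)(1-9\mathrm ia)=3+75a^2+\mathrm i(54a^3-18a).$$
We have $\operatorname{Re}(Q\bar P)=9+627a^2+978a^4$ and $|P|^2=9+480a^2+676a^4$. Thus
$$z=\frac{Q\bar P}{2\operatorname{Re}(Q\bar P)-|P|^2}=\frac{Q\bar P}{9+774a^2+1280a^4}.$$
The eigenvalue in (11) for $g_l=3$ is
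$$\lambda=\frac{z}{1+\mathrm ia}=\frac{3(1+18a^2-7\mathrm ia)(3+26a^2+18\mathrm ia)}{9+774a^2+1280a^4}.$$
The numerator has real part $9+618a^2+1404a^4$, which gives the stated formula. If $\alpha\ge2/5$, then $a^2\ge36/25>39/31$, so $\operatorname{Re}\lambda>1$. $\square$

## F Proof of Proposition 6.2

We first fix $\varepsilon>0$ and let $\alpha\to\infty$. We choose $\varepsilon$ at the end.

**The opponents' response.** Let $W=\operatorname{diag}(V,\,D^{-1}V^{-1}D)$. The matrices $V$ and $E$ are symmetric and commute, so
$$C^\top=\begin{pmatrix}0&VED\\ DE&0\end{pmatrix},\qquad C=C^\top W.$$
The definition of $E$ also gives
$$N:=C^\top(W^{r+1}-W^{-r})=\begin{pmatrix}0&-D\\ D&0\end{pmatrix}.$$

We have $(B\theta)_j=C^\top(W\theta_{j+1}-\theta_{j-1})$, and $C$ is invertible. The residues $2l$ with $|l|\le r$ list all players. The residues $2l-1$ with $-r<l\le r$ list all players other than $0$. Consequently,
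$$(B\theta)_j=0\ \text{ for all }j\ne0\quad\Longleftrightarrow\quad\theta_{2l}=W^{-l}\theta_0\ \text{ for all }|l|\le r. \tag{12}$$
In that case $\theta_1=\theta_{-2r}=W^r\theta_0$ and $\theta_{-1}=\theta_{2r}=W^{-r}\theta_0$, so $(B\theta)_0=N\theta_0$. Since $N$ is invertible, $B$ is invertible.

Take $i=0$. Setting $\theta_0=0$ in (12) shows that $B_{-i,-i}$ is invertible. Hence, as $\alpha\to\infty$, the matrix $\Gamma_0$ converges to $-B_{-i,-i}^{-1}B_{-i,i}$. By (12), the block of this limit for player $2l$ is $W^{-l}$. It follows that $A_0/\alpha\to N$.

Write $A_0=S_\alpha+\alpha N_\alpha$, with $S_\alpha$ symmetric and $N_\alpha$ skew. Lemma 4.2 gives $S_\alpha=\Gamma_0^\top\Gamma_0$, so
$$N_\alpha\to N,\qquad S_\alpha\to S:=\sum_{0<|l|\le r}(W^l)^\top W^l .$$

**The player's own damping.** For $X=X_0$, equation (4) becomes
$$X+S_\alpha X+XS_\alpha+\alpha(N_\alpha X-XN_\alpha)=I. \tag{13}$$
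By Lemma 4.2, $0\prec X\preceq I$. Let $X_\infty$ be any limit point of $X$ as $\alpha\to\infty$. Dividing (13) by $\alpha$ shows that $X_\infty$ commutes with $N$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. The matrix $N$ has $2m$ distinct eigenvalues $\pm\mathrm iD_{kk}$, with unit eigenvectors $u=(e_k,\mp\mathrm ie_k)/\sqrt2$. Each such $u$ is therefore an eigenvector of $X_\infty$, with some real eigenvalue $x$.

Because the eigenvalues of $N$ are simple, $N_\alpha$ has unit eigenvectors $u_\alpha\to u$. As $N_\alpha$ is skew, $u_\alpha^*$ is a left eigenvector with the same eigenvalue. Hence $u_\alpha^*(N_\alpha X-XN_\alpha)u_\alpha=0$. Multiplying (13) by $u_\alpha^*$ and $u_\alpha$ and passing to the limit gives
$$x\,(1+2u^*Su)=1.$$
The matrix $S$ consists of two real symmetric $m\times m$ diagonal blocks, so $u^*Su$ is the same for both signs. The limit point is therefore unique, and $X\to\operatorname{diag}(Y,Y)$, where $Y=\operatorname{diag}(y_1,\dots,y_m)$ and
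$$\frac1{y_k}=1+\sum_{0<|l|\le r}\Big(\|V^le_k\|^2+\|D^{-1}V^{-l}De_k\|^2\Big). \tag{14}$$

**An unstable eigenvalue.** By cyclic symmetry and uniqueness, $M_\alpha$ is block circulant. It thus maps $(v,\dots,v)$ to $(K_\alpha v,\dots,K_\alpha v)$, where $K_\alpha=\sum_j(M_\alpha)_{j0}$. Every eigenvalue of $K_\alpha$ is an eigenvalue of $M_\alpha$. By Lemma 4.2,
$$K_\alpha\to\Big(\sum_{|l|\le r}W^l\Big)\operatorname{diag}(Y,Y).$$
The limit is block diagonal, with first block $UY$, where $U=\sum_{|l|\le r}V^l$. By the choice of $\tau$, we have $U\mathbf 1=\sqrt{nm}\,\mathbf 1$. The matrix $UY$ is similar to the symmetric matrix $Y^{1/2}UY^{1/2}$. The Rayleigh quotient of the latter at $Y^{-1/2}\mathbf 1$ shows that $UY$ has a real eigenvalue
$$\lambda_\infty\ge\sqrt{nm}\,\min_ky_k .$$

It remains to choose $\varepsilon$. The right side of (14) is continuous at $\varepsilon=0$. There, $D=I$ and $\|V^le_k\|^2=1+(\tau^{2l}-1)/m$. Its value at $\varepsilon=0$ is thus at most
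$$1+2(n-1)+\frac2m\sum_{|l|\le r}\tau^{2l}\le2n-1+\frac2m\Big(\sum_{|l|\le r}\tau^l\Big)^2=4n-1 .$$
For all sufficiently small $\varepsilon>0$, we therefore have $\min_ky_k>1/(4n)$, and so $\lambda_\infty>\frac14\sqrt{m/n}$.

Fix such an $\varepsilon$. By continuity of eigenvalues, $K_\alpha$ has an eigenvalue with real part greater than $\frac14\sqrt{m/n}$ for all sufficiently large $\alpha$. For $n=3$, this bound equals $\sqrt{d/288}>\sqrt d/17$. $\square$

## G Proof of Proposition 6.4

**Upper bound.** Let $\lambda$ be an eigenvalue of $M=M_\alpha$. Suppose first that $\lambda$ is real, with real unit eigenvector $v$. By (5) and Lemma 4.2,
$$\lambda=\lambda\,v^\top(I+\alpha B)v=v^\top Zv\in(1/2,1].$$
So real eigenvalues satisfy the bound.

Now let $\lambda$ be non-real. Choose an orthonormal basis $e_1,\dots,e_d$ of $\mathbb R^d$ made of eigenvectors of the blocks $X_i$, with eigenvalues $x_k\in(0,1]$. If $e_k$ belongs to player $i$, Lemma 4.2 gives $Me_k=x_ke_k+s_k$, where
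$$\|s_k\|^2=x_k^2\,\|\Gamma_ie_k\|^2=\tfrac12x_k(1-x_k).$$

Let $\mathcal E$ be the real invariant plane spanned by the real and imaginary parts of an eigenvector for $\lambda$. The restriction $M|_{\mathcal E}$ has determinant $|\lambda|^2$, so its two singular values sum to at least $2|\lambda|$. By the polar decomposition, there is an orthogonal map $O$ of $\mathcal E$ with $\operatorname{tr}(O\,M|_{\mathcal E})\ge2|\lambda|$.

Extend $O$ by zero on $\mathcal E^\perp$. Let $p_k$ be the squared norm of the projection of $e_k$ onto $\mathcal E$. Then $\sum_kp_k=2$, $e_k^\top Oe_k\le p_k$ and $\|O^\top e_k\|=\sqrt{p_k}$. Hence
$$2|\lambda|\le\operatorname{tr}(OM)=\sum_ke_k^\top O(x_ke_k+s_k)\le\sum_k\Big(x_kp_k+\sqrt{\tfrac12p_kx_k(1-x_k)}\Big).$$
Writing $x_k=(1+\cos t)/2$ with $t\in[0,\pi]$, the $k$-th term is
$$\tfrac12p_k+\tfrac12\Big(p_k\cos t+\sqrt{p_k/2}\,\sin t\Big)\le\tfrac12p_k+\tfrac12\sqrt{p_k\,(p_k+\tfrac12)} .$$
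By the Cauchy–Schwarz inequality,
$$2|\lambda|\le1+\tfrac12\sqrt{\textstyle\sum_kp_k}\,\sqrt{\textstyle\sum_k(p_k+\frac12)}=1+\tfrac12\sqrt{d+4}.$$

**Lower bound.** First let $d=4k$ with $k\ge2$, and take the Two-Team game with $n=2k$ players. Put
$$\beta=1+\sqrt{n/2},\qquad w_{\rm in}=1,\qquad w_{\rm out}=\frac{k-1+1/\beta}{k}.$$
By (9), the numbers $1/g_l$ are $1$ (with multiplicity $n-2$), $\beta$ and $-\delta$, where $\delta=(n-2+1/\beta)^{-1}$. Let $\nu$ be their mean and $\gamma$ the mean of their squares.

As $\alpha\to\infty$, the number $c$ of Appendix E satisfies $\alpha c\to-\mathrm i\nu$ and $\alpha^2\operatorname{Re}c\to\gamma$. By (10), $z/\alpha\to\mathrm i\nu/(2\gamma-\nu^2)$, where the denominator is positive because $\gamma\ge\nu^2$ and $\gamma>0$. The eigenvalue in (11) for $g_l=1/\beta$ therefore tends to
$$\lambda_\infty=\frac{\beta\nu}{2\gamma-\nu^2}.$$
Now $\nu-1=(\beta-2-\delta)/n=O(n^{-1/2})$, and
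$$\gamma-\nu^2=\frac{(\beta-1)^2+(1+\delta)^2}{n}-(\nu-1)^2=\frac12+O(n^{-1}).$$
Thus $2\gamma-\nu^2=\nu^2+1+O(n^{-1})=2\nu+O(n^{-1})$. Since $d=2n$, we obtain
$$R(d)\ge\lambda_\infty=\frac\beta2+O(n^{-1/2})=\frac{\sqrt d}4+\frac12+O(d^{-1/2}).$$

For general $d$, use this game with $4\lfloor d/4\rfloor$ parameters and add at most three parameters that appear in no loss. This adds an identity block to $M_\alpha$ and changes the estimate by $O(d^{-1/2})$. Since the upper bound is also $\sqrt d/4+1/2+O(d^{-1/2})$, the proof is complete. $\square$
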